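# The Optimal Fair Ranker in Attribute-Blind Bipartite Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk scores are commonly judged by their AUC, and their fairness by gaps between group-wise AUCs. In classification, the optimal fair rule is a linear correction of the posterior, found by solving a convex dual. We determine what replaces this theory in ranking when the sensitive attribute is unavailable at prediction time. The optimal fair ranker is an optimal fair classifier with a continuum of classes, whose costs are its own score distributions. This self-reference can create a duality gap, and it yields a dichotomy for constraints on a gap between two AUCs. If the two AUCs share the pooled positives or the pooled negatives, the classification theory survives. For every other gap, including xAUC and within-group AUC, optimizing under exact parity is strongly NP-hard, even with two groups and a known distribution. The obstacle is purely computational. With no distributional assumption, a post-processing algorithm approaches the frontier of all scorers with error linear in the posterior error plus $O(N^{-1/2})$, and the rate in $N$ is optimal.

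## 1 Introduction

Many decisions in lending, medicine and criminal justice rest on a score whose threshold is chosen later. Such scores are evaluated as rankings, and their fairness is measured by comparing AUCs across groups (Kallus & Zhou, 2019; Beutel et al., 2019; Borkan et al., 2019).

For multi-class classification, Zhang et al. (2026) describe the optimal attribute-blind fair rule without continuity assumptions. Their argument has three steps. The Lagrangian is linear in the classifier, so it is optimized separately at each input. There is no duality gap. Finally, an entropic regularizer gives a smooth convex dual in finitely many multipliers, which can be fitted from data.

All three steps fail in ranking, because an AUC is quadratic in the scorer. The best score for one individual depends on the scores of the others, and a fairness constraint can make the pairwise preferences cyclic. We therefore ask: *what is the optimal fair ranker, when can it be computed, and how many samples does it need?*

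Our contributions are as follows.

- We characterize optimal scorers by a self-consistent argmax rule, for every distribution and any finite set of AUC-based constraints (Theorem 4.1).
- We exhibit a duality gap on four points. For balanced xAUC, we find the exact temperature at which entropy restores concavity (Example 4.3, Proposition 4.4).
- We classify all AUC-gap criteria. Each either has strong duality, a closed form and a fully polynomial approximation scheme, or is strongly NP-hard at exact parity (Corollary 4.6).
- We give an approximation scheme for all criteria, and a post-processor that competes with all scorers at the optimal rate in $N$ (Section 5).

## 2 Related Work

**Optimal fair classification.** Linear corrections of the posterior are optimal for binary classification (Menon & Williamson, 2018; Chen et al., 2024) and multi-class classification (Xian & Zhao, 2024; Zhang et al., 2026). These results rely on metrics that are linear in the classifier.

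**Fair bipartite ranking.** Without constraints, the label posterior is an optimal scorer (Clémençon et al., 2008). Vogel et al. (2021) unify the AUC-based criteria and prove $N^{-1/2}$ bounds relative to the best member of a VC-major class. Narasimhan et al. (2020) use a Lagrangian method that returns a distribution over models, and Yao et al. (2023) give stochastic first-order methods. These works do not describe the optimum over all scorers.

**Post-processing of rankings.** Kallus & Zhou (2019) transform one group's scores monotonically, and Cui et al. (2023) interleave the groups by dynamic programming. Both need the attribute at prediction time and keep within-group orders fixed. Ferrara et al. (2026) re-rank a given list with observed attributes. Singh et al. (2026) show that scoring can be inferior to list-wise ranking under exposure criteria.

**Ordering problems.** Ordering under general pairwise preferences is NP-hard (Cohen et al., 1999), and dense instances have additive approximation schemes (Frieze & Kannan, 1999; Arora et al., 2002). Ordering vectors under a skew form appears in Haim-Kislev's (2019) formula for a symplectic capacity. Leipold & Vallentin (2024) prove that problem NP-hard in growing dimension. Two groups give us only four dimensions, and we must also meet a parity constraint.

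## 3 Preliminaries

**Notation.** We write $\langle\cdot,\cdot\rangle$ for inner products, $\mathbf 1$ for the all-ones vector and $e_c$ for basis vectors. Let $\alpha\wedge\beta=(\alpha\beta^\top-\beta\alpha^\top)/2$ and $\Omega(u,u')=u^\top\Omega u'$. We set $\operatorname{sgn}0=0$.

**Attribute-blind scoring.** An individual has features $X$, a finite-valued attribute $A$ and a label $Y\in\{+,-\}$. The *cell* $C=(A,Y)$ takes $d$ values, with known probabilities $\pi_c>0$. Put
$$q_c(x)=\mathbb P(C=c\mid X=x),\qquad v_c(x)=q_c(x)/\pi_c .$$
Let $\pi^+,\pi^-,\pi^a\in\mathbb R^d$ be the laws of $C$ given $Y=+$, $Y=-$ and $A=a$. A *scorer* $h$ is a Markov kernel that draws a real score $S$ from $X$, independently for each individual. It is *standard* if $S$ is uniform on $[0,1]$.

**Pairwise confusion matrix.** For two independent individuals, define the skew-symmetric matrix
$$W(h)_{cc'}=\mathbb E[\operatorname{sgn}(S-S')\mid C=c,C'=c']=\mathbb E[v_c(X)v_{c'}(X')\operatorname{sgn}(S-S')].$$
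For mixtures $\alpha,\beta$ of cells, $\langle\alpha\wedge\beta,W\rangle=2\,\mathrm{AUC}(\alpha,\beta)-1$, with ties counted as one half. Replacing $S$ by its quantile, with ties broken uniformly at random, makes any scorer standard and preserves $W$.

**Performance and fairness metrics.** The utility is $G(h)=\langle R,W(h)\rangle=2\,\mathrm{AUC}-1$, where $R=\pi^+\wedge\pi^-$. The disparities are $\mathscr D_k(h)=\langle D_k,W(h)\rangle$ for skew-symmetric matrices $D_1,\dots,D_K$.

The constraints are *anchored* if all $D_k=f_k\wedge b$ for one vector $b$ on the segment $[\pi^+,\pi^-]$. An *AUC gap* is a matrix $D=\alpha\wedge\beta-\alpha'\wedge\beta'\ne0$, where $\alpha,\alpha'$ are mixtures of positive cells and $\beta,\beta'$ are mixtures of negative cells.

| Criterion | Matrix | Anchor |
|---|---|---|
| Pairwise parity, group against population | $\pi^a\wedge\pi$ | $\pi$ |
| Group positives against all negatives | $(e_{0+}-e_{1+})\wedge\pi^-$ | $\pi^-$ |
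| All positives against group negatives | $\pi^+\wedge(e_{0-}-e_{1-})$ | $\pi^+$ |
| Within-group AUC | $e_{0+}\wedge e_{0-}-e_{1+}\wedge e_{1-}$ | none |
| xAUC | $e_{0+}\wedge e_{1-}-e_{1+}\wedge e_{0-}$ | none |

## 4 Optimal Fairness-Constrained Ranker

Proofs for this section are in Appendix A. For $\xi\ge0$, the frontier is
$$\Phi(\xi)=\sup_h\{G(h):\ |\mathscr D_k(h)|\le\xi\text{ for all }k\}.\tag{1}$$
A scorer is *$\varepsilon$-optimal at level $\xi$* if $G(h)\ge\Phi(\xi)-\varepsilon$ and all $|\mathscr D_k(h)|\le\xi+\varepsilon$. Write $\Omega_\lambda=R-\sum_k\lambda_kD_k$.

**Theorem 4.1.** *The supremum in (1) is attained by a standard scorer. Let $\xi>0$, let $S^*$ be the score of any standard optimum, and put $\Gamma_c(t)=2\,\mathbb P(S^*\le t\mid C=c)-1$. There is $\lambda^*$ with $\|\lambda^*\|_1\le1/\xi$ such that, almost surely,*
$$S^*\in\arg\max_{t\in[0,1]}\ v(X)^\top\Omega_{\lambda^*}\Gamma(t).\tag{2}$$
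*Moreover, $\lambda^*$ minimizes $\mathbb E[\max_t v(X)^\top\Omega_\lambda\Gamma(t)]+\xi\|\lambda\|_1$, and the minimum equals $\Phi(\xi)$.*

**Proof sketch.** Sending a random fraction of individuals to the top or bottom, with equal probability, shrinks all disparities by the same factor. This supplies a constraint qualification at every feasible scorer. Hence an optimum also solves its own linearization, which is a fair classification problem with classes $t\in[0,1]$. ∎

Rule (2) has the form found by Zhang et al., but its costs $\Gamma$ depend on the solution. For anchored constraints this dependence can be removed.

**Theorem 4.2.** *Suppose $D_k=f_k\wedge b$ are anchored, and put $f_\lambda=\pi^+-\pi^--\sum_k\lambda_kf_k$. For $\xi>0$,*
$$\Phi(\xi)=\min_\lambda\ \max_h\ \langle\Omega_\lambda,W(h)\rangle+\xi\|\lambda\|_1 .\tag{3}$$
*For a minimizer $\lambda^*$, every optimal scorer orders almost every pair according to the ratio*
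$$f_{\lambda^*}^\top v(x)\,/\,b^\top v(x)\in[-\infty,\infty],$$
*whenever the two ratios are defined and differ. For a finite distribution and any $\xi\ge0$, an $\varepsilon$-optimal scorer is computable in time polynomial in the input size, $\max_k\|f_k\|_1$ and $1/\varepsilon$.*

Without an anchor, (3) can fail.

**Example 4.3 (xAUC).** *Let $\pi_c=1/4$ and $X\in\{1,2,3,4\}$. Let the laws of $X$ in the cells $0+,\,1+,\,0-,\,1-$ be*
$$\tfrac1{30}(16,7,0,7),\quad\tfrac1{30}(8,7,8,7),\quad\tfrac1{30}(7,8,7,8),\quad\tfrac1{30}(7,0,7,16).$$
*For $0\le\xi<352/900$, the right side of (3) equals $62/900+\xi/2$, and $\Phi(\xi)$ is strictly smaller.*

A small entropic regularizer does not restore concavity. For a standard scorer with densities, let $\mathcal E(h)=-\mathbb E\int h(s\mid X)\log h(s\mid X)\,ds$.

**Proposition 4.4.** *Consider xAUC with $\pi_c=1/4$. The map $G-\lambda\mathscr D+\tau\mathcal E$ is concave on standard scorers of finite entropy, for every distribution, if and only if $\tau\ge2|\lambda|$.*

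The next theorem rules out every polynomial-time repair, unless P = NP.

**Theorem 4.5.** *Fix rational $\pi$ and a single rational constraint matrix $D$. Suppose $R\mathbf 1$ and $D\mathbf 1$ are linearly independent, and $R-\lambda D$ has rank at least four for some $\lambda$. Given a finite distribution with cell probabilities $\pi$ and an accuracy $\varepsilon$, all written in unary, it is NP-hard under Turing reductions to output a number in*
$$[\Phi(0)-\varepsilon,\ \Phi(\varepsilon)+\varepsilon].$$
*Under the Exponential Time Hypothesis (ETH), there is $c>0$ such that this cannot be done in time $2^{\varepsilon^{-c}}$ times a polynomial in the input size.*

The utility of any $\varepsilon$-optimal scorer at level $0$ lies in this interval.

**Proof sketch.** We encode Vertex Cover as an ordering problem in $\mathbb R^4$. Heavy vectors form a ruler, and each vertex and each edge has exactly two good positions on it. We then embed the vectors in a one-parameter family of distributions that share one Lagrangian. For some member of a polynomial-size list, a Lagrangian optimum is exactly fair. ∎

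**Corollary 4.6 (Dichotomy).** *Let $\pi$ and the AUC gap $D=\alpha\wedge\beta-\alpha'\wedge\beta'$ be rational. If $\alpha=\alpha'=\pi^+$ or $\beta=\beta'=\pi^-$, Theorem 4.2 applies. In every other case, Theorem 4.5 applies. In particular, xAUC and within-group AUC are hard for two groups and every rational $\pi$.*

## 5 Methodology

Proofs for this section are in Appendix B. The constraints are now arbitrary. Let $B$ be the maximum of $|\Omega_{cc'}|/(\pi_c\pi_{c'})$ over $c,c'$ and $\Omega\in\{R,D_1,\dots,D_K\}$. Below, $\Omega$ ranges over these matrices.

### 5.1 Search over Score Profiles

For a law $\nu$ of a pair $(C,S)$, define
$$\Omega[\nu]=\mathbb E_{\nu\otimes\nu}\Big[\frac{\Omega_{CC'}}{\pi_C\pi_{C'}}\operatorname{sgn}(S-S')\Big].$$
This equals $\langle\Omega,W(h)\rangle$ when $\nu$ is the true law under $h$. For scores in $[0,1]$, the *profile* of $\nu$ is $F^\nu_c(t)=\nu(C=c,S\le t)$. We view it in $\mathsf H=L^2([0,2];\mathbb R^d)$, so that the interval $[1,2]$ records the cell masses. Profiles are linear in the scorer, and they control the quadratic metrics.

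**Lemma 5.1.** *Let $\nu,\tilde\nu$ have scores in $[0,1]$, and let $S$ be uniform under $\nu$. Then*
$$|\Omega[\nu]-\Omega[\tilde\nu]|\le16B\sum_c\|F^\nu_c-F^{\tilde\nu}_c\|_{L^1[0,2]}\le16B\sqrt{2d}\,\|F^\nu-F^{\tilde\nu}\|_{\mathsf H}.$$

Take points $x_1,\dots,x_N$ with weights $\mu_i$ and posteriors $\hat q(x_i)$. A *table* is a row-stochastic $N\times m$ matrix $H$ with $\sum_i\mu_iH_{ij}=1/m$ for all $j$. It defines a law $\nu_H$ as follows. Draw $i\sim\mu$. Then independently draw $C\sim\hat q(x_i)$ and $j\sim H_{i\cdot}$, and take $S$ uniform on $((j-1)/m,j/m]$.

> **Algorithm 1 (Profile search).** Input: weighted points, $m$, and a level $\zeta\ge0$.
> 1. Enumerate all arrays $n_{cj}\in\{0,\dots,m\}$, $c\in[d]$, $j\in[m]$, that are nondecreasing in $j$.
> 2. For each array, solve a linear program for a table with $n_{cj}\le mF^{\nu_H}_c(j/m)\le n_{cj}+1$ for all $c,j$. Keep one solution if any exists. Also keep the constant table.
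> 3. Return a kept table that maximizes $R[\nu_H]$ subject to all $|D_k[\nu_H]|\le\zeta$.

**Proposition 5.2.** *Algorithm 1 solves at most $4^{dm}$ linear programs. For every scorer on the weighted points, some kept table matches its utility and all its disparities to within $32Bd/m$. Hence, for a known finite distribution, an $\varepsilon$-optimal scorer is computable in time $2^{O(Bd^2/\varepsilon)}$ times a polynomial.*

### 5.2 Plug-in Estimation (Post-Processing)

A table scores only the sample, and there is no dual solution with which to extend it. We instead learn a rule that reproduces its profile. We use Blackwell's (1956) approachability, in the no-regret form of Abernethy et al. (2011).

Let $\hat q$ be a fixed simplex-valued model with $\mathbb E\|\hat q(X)-q(X)\|_1\le\epsilon_1$. Define $\phi(x,s)\in\mathsf H$ by $\phi(x,s)(t)=\hat q(x)\,\mathbb I\{s\le t\}$.

> **Algorithm 2 (Post-processing).** Input: i.i.d. unlabeled points $x_1,\dots,x_N,x_1',\dots,x_N'$, and $m,\zeta$.
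> 1. Run Algorithm 1 on $x_1,\dots,x_N$ with equal weights. Let $\hat F$ be the profile of its output, and set $f_1=0\in\mathsf H$.
> 2. For $i=1,\dots,N$:
>    - let $s_i(x)$ be the smallest maximizer of $\hat q(x)^\top\int_s^2f_i$ over $s\in[0,1]$;
>    - set $g_i=\hat F-\phi(x_i',s_i(x_i'))$;
>    - let $f_{i+1}$ be the projection of $f_i+g_i/(2\sqrt N)$ onto the unit ball.
> 3. Output $\hat h$, which scores $x$ by $s_i(x)$ for a fresh uniform $i\in[N]$.

Like (2), each $s_i$ maximizes the inner product of the posterior with a curve.

**Theorem 5.3.** *There is a universal constant $c_0$ such that the following holds for every distribution. For $\delta\in(0,1/2)$, put*
$$\Delta=c_0B\left(\epsilon_1+\frac dm+\sqrt{\frac{d\,\big(d+\log((K+1)/\delta)\big)}N}\right).$$
*If $\zeta\ge\Delta$, then with probability at least $1-\delta$,*
$$G(\hat h)\ge\Phi(\zeta-\Delta)-2\Delta,\qquad\max_k|\mathscr D_k(\hat h)|\le\zeta+\Delta .$$
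*Thus $\zeta=\xi+\Delta$ gives a $2\Delta$-optimal scorer at level $\xi$. If $\xi\ge2\Delta$, then $\zeta=\xi-\Delta$ gives a scorer feasible for (1) with $G(\hat h)\ge\Phi(\xi)-2\Delta(1+1/\xi)$.*

### 5.3 Optimality of the Rate

With $m=\lceil\sqrt N\rceil$ and the other parameters fixed, $\Delta=O(\epsilon_1+N^{-1/2})$. The dependence on $N$ cannot be improved.

**Theorem 5.4.** *Consider xAUC or within-group AUC, with $\pi_c=1/4$ and $\xi=1/8$. Take any algorithm that is given $q$ exactly and $N$ fully labeled samples. For some distribution, with probability at least $1/3$, its output is not $1/(200\sqrt N)$-optimal.*

## 6 Discussion

**Relation to previous work.** Theorem 4.1 is the ranking counterpart of the characterization of Zhang et al. (2026), and Corollary 4.6 identifies the AUC gaps for which a tractable convex theory carries over. Their post-processing bound for classification has terms $\epsilon_1^{1/2}$ and $N^{-1/4}$, which come from tuning the temperature. Theorem 5.3 needs no temperature. It has the rate of Vogel et al. (2021), with all scorers as the benchmark in place of a VC-major class, at the price of the term $\epsilon_1$.

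**Attribute-aware ranker.** For two-group xAUC, the hardness of the Lagrangian is due to blindness. Suppose $X$ determines $A$. Let $\kappa_0=\pi^+_{0+}\pi^-_{1-}-\lambda$ and $\kappa_1=\pi^+_{1+}\pi^-_{0-}+\lambda$. If both are positive, sorting by $\kappa_av_{a+}/v_{a-}$ orders every pair optimally. Otherwise, it is optimal to place one group above the other and sort within each.

**Limitations.** The exponent $c$ in Theorem 4.5 is small, whereas Proposition 5.2 has exponent one. We do not close this gap. With $m=\lceil\sqrt N\rceil$, Algorithm 1 takes time $2^{O(d\sqrt N)}$. Our scorers are randomized, and we give no in-processing method or experiments.

## 7 Conclusion

The optimal fair ranker is a fair classifier whose costs are its own score distributions. A shared pooled reference population removes this self-reference. Every other AUC gap makes exact parity hard to optimize, yet the frontier remains learnable from the posterior at the parametric rate.

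## References

- Abernethy, J., Bartlett, P., Hazan, E. Blackwell approachability and no-regret learning are equivalent. *COLT*, 2011.
- Arora, S., Frieze, A., Kaplan, H. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Math. Program.*, 2002.
- Beutel, A., et al. Fairness in recommendation ranking through pairwise comparisons. *KDD*, 2019.
- Birman, M., Solomjak, M. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.*, 1967.
- Blackwell, D. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.
- Borkan, D., et al. Nuanced metrics for measuring unintended bias with real data for text classification. *WWW Companion*, 2019.
- Chen, W., Klochkov, Y., Liu, Y. Post-hoc bias scoring is optimal for fair classification. *ICLR*, 2024.
- Clémençon, S., Lugosi, G., Vayatis, N. Ranking and empirical minimization of U-statistics. *Ann. Statist.*, 2008.
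- Cohen, W., Schapire, R., Singer, Y. Learning to order things. *JAIR*, 1999.
- Cui, S., Pan, W., Zhang, C., Wang, F. Bipartite ranking fairness through a model agnostic ordering adjustment. arXiv:2307.14668, 2023.
- Ferrara, A., Vitale, F., Miyauchi, A., Bonchi, F. Fair Bubble Sort: provably optimal fair ranking with continuous sensitive attributes. arXiv:2611.22352, 2026.
- Frieze, A., Kannan, R. Quick approximation to matrices and applications. *Combinatorica*, 1999.
- Gale, D. Neighborly and cyclic polytopes. *Proc. Sympos. Pure Math.*, 1963.
- Haim-Kislev, P. On the symplectic size of convex polytopes. *GAFA*, 2019.
- Impagliazzo, R., Paturi, R., Zane, F. Which problems have strongly exponential complexity? *JCSS*, 2001.
- Kallus, N., Zhou, A. The fairness of risk scores beyond classification: bipartite ranking and the xAUC metric. *NeurIPS*, 2019.
- Leipold, K., Vallentin, F. Computing the EHZ capacity is NP-hard. arXiv:2402.09914, 2024.
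- Menon, A., Williamson, R. The cost of fairness in binary classification. *FAT\**, 2018.
- Narasimhan, H., Cotter, A., Gupta, M., Wang, S. Pairwise fairness for ranking and regression. *AAAI*, 2020.
- Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
- Singh, S., Kash, I., Ohannessian, M. Scoring is not enough: addressing gaps in utility-fairness trade-offs for ranking. arXiv:2606.26369, 2026.
- Smith, W. Various optimizers for single-stage production. *Naval Res. Logist. Quart.*, 1956.
- Vogel, R., Bellet, A., Clémençon, S. Learning fair scoring functions: bipartite ranking under ROC-based fairness constraints. *AISTATS*, 2021.
- Xian, R., Zhao, H. A unified post-processing framework for group fairness in classification. Preprint, 2024.
- Yao, Y., Lin, Q., Yang, T. Stochastic methods for AUC optimization subject to AUC-based fairness constraints. *AISTATS*, 2023.
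- Zhang, L., Li, Y., Feng, X., Zhang, J., Yu, F., Chen, C. Demystifying the optimal fair classifier in multi-class classification. *ICML*, 2026. arXiv:2606.00656.
- Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Proofs for Section 4

### A.1 Proof of Theorem 4.1

**(Existence.)** The matrix $W(h)$ depends only on the law of $(q(X),S)$. For standard scorers, these laws are exactly the couplings of the law of $q(X)$ with the uniform law. They form a weakly compact set. On this set $W$ is continuous, since its integrand is bounded and is continuous off the null set $\{S=S'\}$. Independent noise is feasible, so the maximum is attained.

**(Shrinking.)** Let $h^*$ be a standard optimum. Let $h_\circ$ output $-1$ or $2$ with equal probability, ignoring $x$. Define $W(h,h')$ like $W$, scoring the first individual by $h$ and the second by $h'$. For skew $\Omega$, the map $\langle\Omega,W(h,h')\rangle$ is symmetric and affine in each argument.

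Since $W(h_\circ,h^*)=W(h_\circ)=0$, we have $W(th^*+(1-t)h_\circ)=t^2W(h^*)$. Hence
$$\Phi(\kappa\xi)\ge\kappa\,\Phi(\xi)\qquad\text{for }\kappa\in[0,1].\tag{4}$$

**(Linearization.)** Put $\ell_0(h)=\langle R,W(h,h^*)\rangle$ and $\ell_k(h)=\langle D_k,W(h,h^*)\rangle$. We claim that $h^*$ maximizes $\ell_0$ subject to $|\ell_k|\le\xi$ for $k\in[K]$.

Suppose a feasible $h$ does strictly better. After mixing in a little $h_\circ$, it still does, and all $|\ell_k(h)|<\xi$. The metrics of $(1-t)h^*+th$ are
$$(1-2t)\ell_k(h^*)+2t\,\ell_k(h)+O(t^2),\qquad k=0,\dots,K.$$
For small $t>0$, this scorer is feasible for (1) and beats $h^*$, a contradiction.

**(Duality.)** The linearized problem has the Slater point $h_\circ$. Lagrange duality gives a multiplier $\lambda^*$ that attains
$$\Phi(\xi)=\min_\lambda\ \sup_h\ \mathbb E[v(X)^\top\Omega_\lambda\Gamma(S)]+\xi\|\lambda\|_1,$$
and $h^*$ attains the supremum at $\lambda^*$. The curve $\Gamma$ is continuous, and constant on each side of $[0,1]$. So the supremum is attained by the smallest pointwise maximizer in $[0,1]$, and every maximizing scorer satisfies (2). Testing with $h_\circ$ gives $\xi\|\lambda^*\|_1\le\Phi(\xi)\le1$. ∎

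### A.2 Proof of Theorem 4.2

Put $f_0=\pi^+-\pi^-$. Since $b\in[\pi^+,\pi^-]$, we have $R=f_0\wedge b$. Thus every metric has the form $f_k^\top Wb$.

Let $P_b$ be the population with cell weights $b$, and let $F_b$ be the distribution function of $S$ under $P_b$. With an independent uniform $U$, set $T=(1-U)F_b(S-)+UF_b(S)$. Then $T$ is uniform under $P_b$, and
$$(Wb)_c=\mathbb E[F_b(S-)+F_b(S)-1\mid C=c]=2\,\mathbb E[T\mid C=c]-1.\tag{5}$$
Conversely, any $[0,1]$-valued score that is uniform under $P_b$ satisfies (5) with $T=S$. These scorers form a convex set on which (5) is affine, and independent uniform noise is a Slater point. This proves (3), and shows that every optimum maximizes the Lagrangian at $\lambda^*$.

Write $y=f_{\lambda^*}^\top v(X)$ and $z=b^\top v(X)\ge0$. Then
$$\langle\Omega_{\lambda^*},W\rangle=\tfrac12\mathbb E[(yz'-zy')\operatorname{sgn}(S-S')]\le\tfrac12\mathbb E|yz'-zy'|.$$
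Sorting by $y/z$ gives equality, as in Smith's (1956) rule. Hence every maximizer agrees with this order on almost every pair with $yz'\ne zy'$.

For the algorithm, round $T$ to the midpoints of $m$ equal intervals. Formula (5) remains valid for scores that are uniform on these midpoints under $P_b$, and rounding changes each $(Wb)_c$ by at most $1/m$. It therefore suffices to solve the linear program over such scorers at level $\xi+\varepsilon$, with $m\ge\max_{k\ge0}\|f_k\|_1/\varepsilon$. ∎

### A.3 Proof for Example 4.3

Let $S_1,\dots,S_4$ be independent scores of the four points, and put $w_{ij}=\mathbb E\operatorname{sgn}(S_i-S_j)$. Substituting the four laws gives
$$900\,(G-\tfrac12\mathscr D)=30(w_{12}+w_{34})+(w_{12}+w_{23}+w_{34}+w_{41}).$$
The signs around a four-cycle sum to at most $2$, so the right side is at most $62$.

Equality requires $S_1>S_2$, $S_3>S_4$ and $\operatorname{sgn}(S_2-S_3)=-\operatorname{sgn}(S_4-S_1)$ almost surely. The last two signs are independent, so both are constant. They cannot both be zero, given the two strict inequalities. The maximizers are therefore the orders $1\succ2\succ3\succ4$ and $3\succ4\succ1\succ2$. Their values of $900(G,\mathscr D)$ are $(238,352)$ and $(-242,-608)$.

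Taking $\lambda=1/2$ bounds the dual above by $62/900+\xi/2$. The convex combination of the two value pairs that has $\mathscr D=\xi$ gives the same lower bound. A feasible scorer with this utility would be a maximizer with $\mathscr D=\xi$, and none exists. Since $\Phi(\xi)$ is attained, it is strictly smaller. ∎

### A.4 Proof of Proposition 4.4

For standard scorers $h_0,h_1$, put $u_c(s)=\mathbb E[q_c(X)(h_1-h_0)(s\mid X)]$. Then $\int u_c=0$ and $\sum_cu_c=0$. Write $[y,z]=\iint y(s)z(s')\operatorname{sgn}(s-s')\,ds\,ds'$, and take $y=u_{0+}-u_{0-}$ and $z=u_{1+}-u_{1-}$.

Using $\sum_cu_c=0$, the quadratic parts of $G$ and $\mathscr D$ in the direction $u$ are
$$4[u_{0+}+u_{1+},\,u_{0-}+u_{1-}]=0,\qquad16\big([u_{0+},u_{1-}]-[u_{1+},u_{0-}]\big)=-8[y,z].$$
The primitive $Z$ of $z$ has oscillation at most $\|z\|_1/2$, and $[y,z]=2\int yZ$. Since $\int y=0$,
$$8\,|[y,z]|\le4\|y\|_1\|z\|_1\le\|u\|_1^2.$$
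So at $(1-t)h_0+th_1$, the function $G-\lambda\mathscr D$ lies below its chord by at most $t(1-t)|\lambda|\,\|u\|_1^2$. By Pinsker's inequality, $\mathcal E$ lies above its chord by at least $t(1-t)\|u\|_1^2/2$. This proves sufficiency.

For necessity, let $X=C$. Let $h$ spread group $0$ uniformly over the first and third quarters of $[0,1]$, and group $1$ over the other two. Obtain $h_\pm$ by multiplying the density of cell $(a,Y)$ by $1\pm Y\kappa_a$ on its first quarter and by $1\mp Y\kappa_a$ on its second, where $|\kappa_0|=|\kappa_1|=\kappa$.

These scorers are standard, their midpoint is $h$, and $[y,z]=-\kappa_0\kappa_1/2$. For suitable signs, their average objective exceeds that of $h$ by $(|\lambda|-\tau/2)\kappa^2+O(\kappa^4)$. This is positive for small $\kappa$ if $\tau<2|\lambda|$. ∎

### A.5 Proof of Theorem 4.5

#### A.5.1 Construction and Useful Lemma

Let $([n],E)$ be a graph with minimum vertex cover size $\mathrm{vc}$. We use a small parameter $\eta$. The notation $O^*(\eta^k)$ means a quantity bounded by $\eta^k$ times a polynomial in $n$ that depends on neither $\eta$ nor the graph. We take $1/\eta$ to be a sufficiently large integer polynomial in $n$.

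For vectors $\zeta=(m,a,y,z)\in\mathbb R^4$, let
$$\omega(\zeta,\zeta')=am'-ma'+yz'-zy'.$$
Put $L=3n+1$, and call $3,6,\dots,3n$ the *gates*. Let $\psi(t)=(t^3,1-t^4)$ at gates and $\psi(t)=(0,0)$ at other integers. Put $B_t=(t/\eta,\,t^2/\eta,\,\psi_1(t),\,\psi_2(t))$. The items are:

- *rulers* $r_t=B_t-B_{t-1}$, for $t\in[L]$;
- *vertices* $\zeta_u=\eta\,\big(\eta,\ \eta(6u+\eta^2/4),\ 0,\ 1\big)$, for $u\in[n]$;
- *edges* $\zeta_e=\eta^2\big(\eta(\sigma^2+2\rho),\ \eta(2\sigma\rho-\eta/3),\ 1,\ -2\sigma\big)$, for $e=\{u,u'\}\in E$, where $\sigma=3u+3u'$ and $\rho=9uu'$.

The edge vectors use the squared quadratic that shows the moment curve to be neighborly (Gale, 1963). List all items as $\zeta_i$. For scores $s$, define
$$F(s)=\sum_{i<j}\omega(\zeta_i,\zeta_j)\operatorname{sgn}(s_i-s_j).$$
Random tie-breaking preserves $F$ in expectation, so some strict order $s^*$ maximizes it.

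**Lemma A.1.** *In $s^*$, the rulers' scores increase with $t$. Moreover, $F(s^*)=F_1-\eta^3\,\mathrm{vc}+O^*(\eta^4)$, where $F_1$ is computable in polynomial time.*

*Proof.* We have $\omega(r_t,r_{t'})=2(t-t')/\eta^2+O^*(1)$. All other pairs contribute $O^*(\eta)$ in total. Hence the rulers are sorted in $s^*$.

Consider any strict order with sorted rulers. An item $\zeta$ with exactly $t$ rulers below it contributes $2\omega(\zeta,B_t)-\omega(\zeta,B_L)$ against them. Expanding,
$$2\omega(\zeta_u,B_t)=2\eta(9u^2-1)-2\eta P_u(t)+\eta^3t/2,$$
$$2\omega(\zeta_e,B_t)=2\eta^2(1+\rho^2)-2\eta^2P_e(t)-2\eta^3t/3,$$
where $P_u(t)=(t-3u)^2+\psi_1(t)-1$ and
$$P_e(t)=\begin{cases}(t-3u)^2(t-3u')^2&\text{at gates},\\ 1+(\sigma t-\rho)^2+2\rho t^2&\text{otherwise.}\end{cases}$$
These penalties are nonnegative integers. The first vanishes exactly at $t=3u\pm1$, and the second exactly at $t\in\{3u,3u'\}$.

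Next, $\omega(\zeta_e,\zeta_u)=\eta^3+O^*(\eta^5)$ for every edge and every vertex. Vertex–vertex and edge–edge pairs contribute $O^*(\eta^4)$. Writing $t_u,t_e$ for the positions, we obtain
$$F=F_0-2\eta\sum_uP_u(t_u)-2\eta^2\sum_eP_e(t_e)+\eta^3J+O^*(\eta^4),$$
where $F_0$ is explicit and
$$J=\sum_u\frac{t_u}2+\sum_e\Big(\sum_u\operatorname{sgn}(s_e-s_u)-\frac{2t_e}3\Big)=O^*(1).$$
So all penalties vanish in $s^*$.

When they vanish, let $Q=\{u:t_u=3u-1\}$. Then $\sum_ut_u/2$ is a constant minus $|Q|$. An edge at gate $3u$ contributes
$$(u-1)-(n-u)+(1-2\,\mathbb I\{u\notin Q\})-2u=-n-2\,\mathbb I\{u\notin Q\}$$
to $J$. Maximizing $J$ thus amounts to minimizing $|Q|$ plus twice the number of edges not covered by $Q$. That minimum is $\mathrm{vc}$. ∎

#### A.5.2 Complete Proof of Theorem 4.5

**(Centering.)** Write $\sum_i\zeta_i=M(1,\bar a,\bar y,\bar z)$. Then $M\ge1/\eta$ and $\bar a=O^*(1)$. Since $\psi(L)=0$, also $\bar y,\bar z=O^*(\eta^2)$. Replace each item by
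$$(m,\ a-m\bar a+y\bar z-z\bar y,\ y-m\bar y,\ z-m\bar z).$$
Direct expansion shows that this map preserves $\omega$. From now on, $a_i,y_i,z_i$ are the new coordinates. Each of the three sums to zero over $i$, and
$$m_i\ge\eta^3,\qquad m_i,a_i=O^*(1/\eta),\qquad y_i,z_i=O^*(1).$$

**(Embedding.)** Fix a rational $\lambda$ for which $\Omega=R-\lambda D$ has rank at least four. The vectors $\Omega\mathbf 1$ and $D\mathbf 1$ are independent. Choose a rational $w$ with $\Omega(w,\mathbf 1)=1$, and let $Z=\{x:\Omega(x,\mathbf 1)=\Omega(x,w)=0\}$.

By the rank condition, $\Omega$ is nonzero on $Z$. The functional $D(\cdot,\mathbf 1)$ is also nonzero on $Z$. Otherwise it would vanish on $\mathbb R\mathbf 1\oplus Z=\ker\Omega(\cdot,\mathbf 1)$, contradicting independence. A rational vector space is not a union of two proper subspaces, so there are rational $g,g'\in Z$ with
$$\Omega(g,g')=1,\qquad D(g',\mathbf 1)\ne0 .$$
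These choices do not depend on the graph.

Put $\gamma=\eta^4$ and $g_\vartheta=g+\vartheta g'$, and define
$$u_i^\vartheta=M^{-1}\big(m_i\mathbf 1+\gamma^2a_iw+\gamma y_ig_\vartheta+\gamma z_ig'\big)\in\mathbb R^d .$$
These vectors sum to $\mathbf 1$. For $\vartheta=O^*(1)$ they are positive, because the last three terms in the bracket are $O^*(\eta^4)$. Hence $\mathbb P(X=i\mid C=c)=(u_i^\vartheta)_c$ defines a distribution. Call its frontier $\Phi^\vartheta$.

By construction, $\Omega(u_i^\vartheta,u_j^\vartheta)=\gamma^2M^{-2}\omega(\zeta_i,\zeta_j)$. Let $\kappa=2\gamma^2/M^2$ and $V=\kappa F(s^*)$. For any scorer, with independent scores $S=(S_i)$,
$$G-\lambda\mathscr D=\kappa\,\mathbb EF(S)\le V,$$
with equality for $s^*$. Consequently, for every admissible $\vartheta$,
$$\Phi^\vartheta(\varepsilon)\le V+|\lambda|\varepsilon.\tag{6}$$

**(Exact parity.)** For two coordinates $p,p'\in\{m,a,y,z\}$, let $F^{pp'}=\sum_{i<j}(p_ip'_j-p'_ip_j)\operatorname{sgn}(s^*_i-s^*_j)$. Then
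$$\begin{aligned}\frac{M^2}{2\gamma}\mathscr D(s^*)={}&F^{ym}D(g_\vartheta,\mathbf 1)+F^{zm}D(g',\mathbf 1)+\gamma F^{am}D(w,\mathbf 1)+\gamma F^{yz}D(g,g')\\&+\gamma^2F^{ya}D(g_\vartheta,w)+\gamma^2F^{za}D(g',w).\end{aligned}$$
This is an affine function $k_0+k_1\vartheta$, with $k_0=O^*(1/\eta)$ and $k_1=F^{ym}D(g',\mathbf 1)+O^*(1)$.

Ruler $t$ has $m=1/\eta$ and $y=\psi_1(t)-\psi_1(t-1)+O^*(\eta)$. All other items have $m,y=O^*(\eta)$. The rulers are sorted and $\psi_1(0)=\psi_1(L)=0$, so summation by parts gives
$$F^{ym}=\frac1\eta\sum_{t=1}^L(2t-L-1)\big(\psi_1(t)-\psi_1(t-1)\big)+O^*(1)=-\frac2\eta\sum_t\psi_1(t)+O^*(1).$$
Thus $|k_1|\ge|D(g',\mathbf 1)|/\eta$, and $\vartheta^*=-k_0/k_1$ is $O^*(1)$. At $\vartheta^*$ the order $s^*$ has zero disparity, so
$$\Phi^{\vartheta^*}(0)=V.\tag{7}$$

**(Reduction.)** The original coordinates are polynomially bounded integer multiples of $\eta^4/12$. The centered coordinates therefore have a common polynomially bounded denominator, and so do $k_0$ and $k_1$. Hence $\vartheta^*$ has polynomially bounded numerator and denominator.

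List all rationals $\vartheta$ that obey these bounds and the $O^*(1)$ bound on $|\vartheta^*|$. The list has polynomial length, and each resulting distribution has polynomial unary size. Query each with an inverse-polynomial $\varepsilon$ such that $(1+|\lambda|)\varepsilon\le\kappa\eta^3/4$.

By (6) and (7), the largest answer is within $\kappa\eta^3/4$ of $V$. Lemma A.1 then determines $\mathrm{vc}$ by rounding, which proves NP-hardness.

Under ETH, Vertex Cover has no $2^{o(n)}$-time algorithm (Impagliazzo et al., 2001). Since $1/\varepsilon\le n^{k}$ for a constant $k$, the last claim holds with $c=1/(2k)$. ∎

### A.6 Proof of Corollary 4.6

In the two listed cases, $D$ is anchored at $\pi^+$ or $\pi^-$.

For any AUC gap, $2D\mathbf 1=(\alpha-\alpha')-(\beta-\beta')$ is nonzero and sums to zero over the positive cells. The vector $2R\mathbf 1=\pi^+-\pi^-$ sums to one there. So the two are independent.

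The rank of $R-\lambda D$ is twice the rank of
$$\pi^+(\pi^-)^\top-\lambda(\alpha\beta^\top-\alpha'\beta'^\top).$$
Suppose this matrix has rank at most one for every $\lambda$. Letting $\lambda\to\infty$ shows that the bracket has rank at most one. Distinct probability vectors are linearly independent, so $\alpha=\alpha'$ or $\beta=\beta'$.

If $\alpha=\alpha'$, the matrix is $\pi^+(\pi^-)^\top-\lambda\alpha(\beta-\beta')^\top$. The vectors $\pi^-$ and $\beta-\beta'$ are independent, so $\alpha=\pi^+$. Symmetrically, $\beta=\beta'$ forces $\beta=\pi^-$. Outside the listed cases, Theorem 4.5 therefore applies. ∎

## B Proofs for Section 5

### B.1 Proof of Lemma 5.1

Give $[d]\times[0,1]$ the metric $\mathbb I\{c\ne\tilde c\}+|s-\tilde s|$. Put $E=F^{\tilde\nu}-F^\nu$ and $r=\sum_c\|E_c\|_{L^1[0,2]}$. A 1-Lipschitz function $g$ can be shifted so that $|g|\le1$. Integration by parts then gives
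$$\int g\,d(\tilde\nu-\nu)=\sum_c\Big(g(c,1)E_c(1)-\int_0^1\partial_sg(c,s)E_c(s)\,ds\Big)\le r .$$
By Kantorovich–Rubinstein duality, some coupling has $\mathbb P(C\ne\tilde C)+\mathbb E|S-\tilde S|\le r$.

Take two independent copies of this coupling. If $\operatorname{sgn}(S-S')\ne\operatorname{sgn}(\tilde S-\tilde S')$, then $|S-S'|\le2|S-\tilde S|$ or $|S-S'|\le2|S'-\tilde S'|$. The score $S'$ is uniform and independent of $(S,\tilde S)$. So the first event has probability at most $4\,\mathbb E|S-\tilde S|$, and by symmetry so does the second.

The integrands of $\Omega[\nu]$ and $\Omega[\tilde\nu]$ therefore differ with probability at most $2\,\mathbb P(C\ne\tilde C)+8\,\mathbb E|S-\tilde S|\le8r$. They differ by at most $2B$, which gives the first inequality. The second is Cauchy–Schwarz. ∎

### B.2 Proof of Proposition 5.2

There are $\binom{2m}m^d\le4^{dm}$ arrays. Given a scorer, make it standard on the weighted points, and let $\nu$ be the resulting law of $(C,S)$. Recording which of the $m$ intervals contains $S$ gives a table with the same profile at the grid points. So the array $\lfloor mF^\nu_c(j/m)\rfloor$ is feasible.

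The table kept for this array has a profile within $1/m$ of $F^\nu$ at the grid points. Each coordinate of either profile increases by between $0$ and $1/m$ on each interval. Hence the profiles differ by at most $2/m$ in each coordinate on $[0,1]$, and they agree on $[1,2]$. Lemma 5.1 gives the bound $32Bd/m$.

For the last claim, take $\hat q=q$, $m=\lceil32Bd/\varepsilon\rceil$ and $\zeta=\xi+\varepsilon$. ∎

### B.3 Proof of Theorem 5.3

#### B.3.1 Useful Facts

Besides Dudley's entropy bound and the inequalities of Azuma and McDiarmid, we use three published results.

1. The class $\{\theta:[0,1]\to[-2,2],\ \int(\theta')^2\le1\}$ has sup-norm metric entropy $O(1/r)$ at radius $r$ (Birman & Solomjak, 1967).
2. A Hilbert-space martingale $M_N$, started at zero and with $N$ increments of norm at most $b$, satisfies $\mathbb P(\|M_N\|\ge t)\le2e^{-t^2/(2Nb^2)}$ (Pinelis, 1994).
3. Projected gradient ascent on the unit ball, started at zero with step $\eta$, satisfies $\sum_i\langle f-f_i,g_i\rangle\le\frac1{2\eta}+\frac\eta2\sum_i\|g_i\|^2$ for all $\|f\|\le1$ (Zinkevich, 2003).

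#### B.3.2 Complete Proof of Theorem 5.3

Below, $\lesssim$ hides universal constants. Each of the four concentration events is given failure probability $\delta/4$.

**(Plug-in error.)** For a scorer $h$, let $\hat\nu(h)$ be the population law of $(C,S)$ when $C$ is drawn from $\hat q(X)$. Replacing $q$ by $\hat q$ for one individual at a time gives
$$|\Omega[\hat\nu(h)]-\langle\Omega,W(h)\rangle|\le2B\epsilon_1\qquad\text{for every }h.\tag{8}$$

**(Empirical optimality.)** Let $h^*$ be optimal at level $\zeta-\Delta$. Each of its metrics on the sample has the form $N^{-2}\sum_{i,j}k(x_i,x_j)$, with $|k|\le B$ and $k(x,x)=0$. This statistic has mean $(1-1/N)\,\Omega[\hat\nu(h^*)]$, and changing one point moves it by at most $4B/N$.

Apply McDiarmid's inequality to the $K+1$ metrics, then (8) and Proposition 5.2. For large enough $c_0$, some kept table matches all true metrics of $h^*$ to within $\Delta$. It is feasible at level $\zeta$, so the returned table $H$ satisfies
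$$R[\nu_H]\ge\Phi(\zeta-\Delta)-\Delta,\qquad|D_k[\nu_H]|\le\zeta.\tag{9}$$

**(Uniform deviation.)** For $\|f\|\le1$, let
$$\chi_f(x)=\max_{s\in[0,1]}\langle f,\phi(x,s)\rangle=\max_{s\in[0,1]}\hat q(x)^\top\theta_f(s),\qquad\theta_f(s)=\int_s^2f.$$
Each coordinate of $\theta_f$ lies in the class of Fact 1. Since $\hat q(x)$ is a probability vector, $|\chi_f-\chi_{f'}|\le\max_c\|\theta_{f,c}-\theta_{f',c}\|_\infty$. So the functions $\chi_f$ are bounded by $\sqrt2$ and have entropy $O(d/r)$. Dudley's bound and McDiarmid's inequality give
$$Z:=\sup_{\|f\|\le1}\Big(\frac1N\sum_i\chi_f(x_i)-\mathbb E\chi_f(X)\Big)\lesssim\sqrt{\frac{d+\log(1/\delta)}N}.$$
The profile $\hat F$ is an average over $i$ of mixtures of the vectors $\phi(x_i,s)$. Therefore
$$\langle f,\hat F\rangle\le\mathbb E\chi_f(X)+Z\qquad\text{for all }\|f\|\le1.\tag{10}$$

**(Profile matching.)** Condition on the first sample. Let $\bar g_i=\hat F-\mathbb E_X\phi(X,s_i(X))$, which is the conditional mean of $g_i$ given the past. Since $s_i$ attains the maximum in $\chi_{f_i}$, (10) gives $\langle f_i,\bar g_i\rangle\le Z$.

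Both $\hat F$ and $\phi$ are nonnegative with norm at most $\sqrt2$, so $\|g_i\|\le2$. Fact 3 gives $\|\sum_ig_i\|\le\sum_i\langle f_i,g_i\rangle+2\sqrt N$. Hence
$$\Big\|\sum_i\bar g_i\Big\|\le NZ+2\sqrt N+\sum_i\langle f_i,g_i-\bar g_i\rangle+\Big\|\sum_i(g_i-\bar g_i)\Big\|.$$
By Azuma's inequality and Fact 2, the last two terms are $\lesssim\sqrt{N\log(1/\delta)}$.

Profiles are linear in the scorer, so $\frac1N\sum_i\bar g_i=\hat F-F^{\hat\nu(\hat h)}$. The score is uniform under $\nu_H$, so Lemma 5.1 applies. Together with (8), it gives $|\langle\Omega,W(\hat h)\rangle-\Omega[\nu_H]|\le\Delta$ for all $K+1$ metrics, if $c_0$ is large enough.

Combining this with (9) proves the two bounds. The last claim follows from (4), which gives $\Phi(\xi-2\Delta)\ge\Phi(\xi)-2\Delta/\xi$. ∎

### B.4 Proof of Theorem 5.4

Let $X\in\{0,1,2\}$. Independently of $C$, set $X=0$ with probability $1-\theta$. Otherwise set $X=1$ in cell $0+$ and $X=2$ in the other cells. The posterior $q$ does not depend on $\theta$. With $w_{ij}=\mathbb E\operatorname{sgn}(S_i-S_j)$, both criteria give
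$$2G_\theta=\mathscr D_\theta=\theta\big(\theta w_{12}+(1-\theta)(w_{10}+w_{02})\big).$$
For a fixed scorer, $\mathscr D_\theta/\theta$ is thus 3-Lipschitz in $\theta$.

Take $\theta_0=1/8$ and $\theta_1=\theta_0+t\le1/4$, with $t=1/(8\sqrt N)$. Put $\varepsilon=1/(200\sqrt N)$. Under $\theta_0$, the order $1\succ0\succ2$ has disparity above $1/8$. Shrinking it as in A.1 shows that $\Phi(1/8)=1/16$.

An $\varepsilon$-optimal scorer under $\theta_0$ therefore has $\mathscr D_{\theta_0}/\theta_0\ge1-16\varepsilon$. It follows that
$$\mathscr D_{\theta_1}\ge\theta_1(1-16\varepsilon-3t)\ge\tfrac18+\tfrac t4-4\varepsilon>\tfrac18+\varepsilon .$$
So no scorer is $\varepsilon$-optimal under both distributions.

The Kullback–Leibler divergence between the two sample laws is at most $Nt^2/(\theta_0(1-\theta_0))=1/7$. By Pinsker's inequality, their total variation distance is below $1/3$. The two success probabilities thus sum to at most $4/3$, so one of them is at most $2/3$. ∎
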